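# How Many Qubits Does Quantum Inference for Multilayer Residual Networks Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rattew, Huang, Guo, Pira and Rebentrost evaluate $k$ residual blocks on a vector of dimension $N=2^n$ coherently, using $O(2^kn)$ qubits. We study how far this count can be lowered when $k$ is fixed, the input and weights are black-box encodings with $O(1)$ ancillas, and the activation $f$ is analytic and shrinks its argument. If $f''(0)\ne0$, as for GELU, the answer is $\Theta(kn)$. Every algorithm that makes $\mathrm{poly}(n)$ queries and has a small enough inverse-polynomial error in $n$ needs $\lfloor k/2\rfloor n/4-O(\log n)$ qubits, even if it may measure and reset qubits and only samples one output bit. If $f$ is entire and $f''(0)=0$, then $(2+o(1))n$ qubits suffice at every fixed depth for error $\epsilon\ge2^{-o(\sqrt n)}$. For the erf activation of Rattew et al. and $\epsilon\ge N^{-1/2}$, the optimal number of qubits for coherent inference with $\mathrm{poly}(n)$ queries is $n+2\log_2(1/\epsilon)\pm O(\log n)$ at every fixed depth.

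## 1 Introduction

A quantum computer can hold an $N$-dimensional layer of a neural network in $n=\log N$ qubits, which we call one *register*. The usual way to apply an activation function runs the circuit of the previous layer on further registers (Guo et al., 2024; Rattew & Rebentrost, 2023). Memory therefore accumulates with depth.

Rattew et al. (2025, Lemma 7) compose $k$ residual blocks in this way. For fixed $k$ their circuit has cost polylogarithmic in $N/\epsilon$, and it uses $O(2^k)$ registers. They work with the activation $\operatorname{erf}(4t/5)$ and name GELU and tanh as substitutes. Logical qubits are expensive, so it is worth knowing how many registers are needed. The answer turns out to be different for erf and GELU.

**Main Contributions.** The following statements are for fixed $k$, in the black-box model of Definition 1.

- **Memory must grow with depth when $f''(0)\neq0$.** With $\mathrm{poly}(n)$ queries and a small enough inverse-polynomial error in $n$, about $k/8$ registers are necessary (Theorem 1). About $k+1$ suffice (Theorem 2a).
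- **The condition on $f''(0)$ is exact for entire activations.** If $f''(0)=0$, two registers and $O_k(\log^2(n/\epsilon))$ further qubits suffice (Theorem 2b).
- **The erf network pays two qubits per bit of precision, once for all layers.** We prove upper and lower bounds that match to within $O(\log n)$ qubits, for coherent inference with $\mathrm{poly}(n)$ queries and $\epsilon\ge N^{-1/2}$ (Theorems 2c and 3).

We now state the problem. Call $f$ *admissible* if it is real-analytic near $[-1,1]$ and $|f(t)|\le\lambda|t|$ on $[-1,1]$ for some $\lambda<1$. Examples are $\operatorname{erf}(4t/5)$, $\tanh(4t/5)$, GELU and SiLU. Given a unit vector $x_0\in\mathbb R^N$ and real matrices with $\|W_i\|\le1$, the network computes

$$x_i=\frac{x_{i-1}+f(W_ix_{i-1})}{\|x_{i-1}+f(W_ix_{i-1})\|},\qquad i=1,\dots,k. \tag{1}$$

A unitary $U$ *encodes* the matrix $A=(\langle0^a|\otimes I)U(|0^a\rangle\otimes I)$ with $a$ ancillas. It also encodes the vector $A|0\rangle$. As in Rattew et al., we are given oracles $U_0$ encoding $x_0$ and $U_i$ encoding $W_i/2$, each with $b\ge1$ ancillas. A *query* applies some $U_i^{\pm1}$, possibly controlled.

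**Definition 1 (Inference with $S$ Qubits).** An *$\epsilon$-encoder* is a unitary query circuit on $S$ qubits that, for all valid oracles, encodes a vector within distance $\epsilon$ of $x_k$.

An *$\epsilon$-sampler* interleaves queries with arbitrary oracle-independent channels on $S$ qubits and then outputs a bit. For all valid oracles, the bit must equal 1 with probability within $\epsilon$ of
$$p=\sum_{j\ge N/2}(x_k)_j^2 .$$
Classical memory counts toward $S$.

An encoder is a vector-encoding of the output with scale 1. A sampler solves the two-class sampling problem of Rattew et al., with their pooling applied to $x_k$. Measuring an $\epsilon$-encoder gives a $2\epsilon$-sampler.

**Comparison to Prior Work.** The compression gadget of Low & Wiebe (2018) lets the factors of a product share ancillas. Rossi & Sarkar (2026) use it to apply a degree-$d$ polynomial element-wise with $O(\log d)$ registers, and they also give lower bounds for a single element-wise transform. Theorem 2a is this reuse idea applied to (1), and we claim no novelty for it.

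Ancilla lower bounds and tradeoffs are known for products and linear combinations of block-encodings within specified circuit families (Vasconcelos & Gilyén, 2025; Chakraborty et al., 2025; Zhang & Shao, 2026). Hao et al. (2026) prove query–space tradeoffs for a collision problem with short output. We know of no earlier result that forces the number of registers to grow with network depth.

| Result | Activation | Task | Qubits (leading terms) |
|---|---|---|---|
| Rattew et al. (2025) | erf | encode | $O(2^kn)$ |
| Theorem 2a | any admissible | encode | $\le(k+1)n$ |
| Theorem 1 | $f''(0)\ne0$ | sample | $\ge\lfloor k/2\rfloor n/4$ |
| Theorem 2b | entire, $f''(0)=0$ | encode | $\le2n$ |
| Theorems 2c and 3 | odd, $f'''(0)\ne0$ | encode | $=n+2\log(1/\epsilon)$ |

*Table 1: Fixed $k$, $b=O(1)$ and $\mathrm{poly}(n)$ queries, with $\log(1/\epsilon)$ both $\omega(\log n)$ and $o(\sqrt n)$.*

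Our proofs borrow several ideas. Theorem 1 combines the polynomial method (Beals et al., 2001) with a cut argument for algebraic branching programs (Nisan, 1991). Komarath et al. (2022) relate such cuts to pathwidth for monotone programs, and in our proof the contractivity of quantum operations replaces monotonicity. Theorem 2 uses small-bias phases (Naor & Naor, 1993; Ambainis & Smith, 2004) and the telescoping sum of multilevel Monte Carlo (Giles, 2008). Theorem 3 uses the rank bound for perturbed identity matrices (Alon, 2009) and the subspace restriction familiar from slice rank (Tao, 2016).

**Notation.** Logarithms are base 2, $n\ge2$, $0<\epsilon\le1/2$, and $[q]=\{0,\dots,q-1\}$. Functions act on vectors entrywise. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. Constants may depend on $f$, and those in $O_k$ also on $k$. For an algorithm with $T\ge1$ queries we put
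$$\tau=T+\log(1/\epsilon)\ge2 .$$
For a function $g(\theta_1,\dots,\theta_d)$, we write $\partial g=\partial_1\cdots\partial_dg(0)$.

## 2 Quantum Matrix-Vector Arithmetic in Small Space

This section collects our tools. The proofs are in Appendix A. We allow arbitrary one- and two-qubit gates, and gates and queries may carry many controls. One extra qubit, shared by the whole circuit, removes multiple controls at polynomial cost (Barenco et al., 1995).

### 2.1 Standard Operations on Encodings

**Lemma 1 (Arithmetic with Shared Ancillas).** *Let matrices $A,B,A_1,\dots,A_m$ and a vector $v$ be encoded with at most $a$ ancillas. Then we can encode:*

- *(a) $A^\dagger$, $AB$, $Av$ and $vv^\dagger$, with $a+1$ ancillas;*
- *(b) $\sum_ic_iA_i$ for $\sum_i|c_i|\le1$, with $a+\log m+O(1)$ ancillas;*
- *(c) $\operatorname{diag}(v)$, with $a+n$ ancillas;*
- *(d) $P(A)$, for Hermitian $A$ and a real polynomial with $|P|\le1/2$ on $[-1,1]$, with $a+O(1)$ ancillas and $O(\deg P)$ calls;*
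- *(e) a vector within $\delta\le1$ of $v/\|v\|$, given $\|v\|\ge\gamma$, with $a+O(1)$ ancillas and $O(\gamma^{-1}\log(2/\delta))$ calls.*

**Lemma 2 (Analytic Functions).** *Let $g$ be real-analytic near a closed interval $J\subseteq[-1,1]$. There are constants $c,\kappa>0$ for which the following holds. Let $H,H_0$ be Hermitian, with $\|H-H_0\|\le c$ and the spectrum of $H_0$ in $J$. Suppose $H/\Lambda$ is encoded with $a$ ancillas, where $\Lambda\ge2$. Then for $0<\delta\le1$ we can encode a matrix $G$ with*
$$\|\kappa G-g(H_0)\|=O(\|H-H_0\|+\delta),$$
*using $a+O(1)$ ancillas and $O(\Lambda^2\log(2/\delta))$ calls.*

### 2.2 Squaring a Vector in Place

The matrix $\operatorname{diag}(u)^2$ is the diagonal part of $uu^{\mathsf T}$. It can be approximated by averaging over a small family of diagonal phases.

**Lemma 3 (Small-Bias Phases).** *For each integer $\ell\ge0$ there are $q=O(4^\ell n^2)$ diagonal unitaries $Z_s=\operatorname{diag}(\chi_s)$, $s\in[q]$, such that*
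$$\mu^{(\ell)}_{ij}:=\mathbb E_s\,\chi_s(i)\overline{\chi_s(j)}\quad\text{satisfies}\quad|\mu^{(\ell)}_{ij}|\le2^{-\ell}\ \text{ for } i\ne j .$$
*Controlled on $s$, we can apply $Z_s$ with $\mathrm{poly}(n+\ell)$ gates and $O(\log(n+\ell))$ work qubits.*

Used directly, this costs $2\log(1/\epsilon)$ qubits in every layer. The next lemma lets all layers share that cost, by pairing long seeds with coarse approximations of the input.

**Lemma 4 (Multilevel Squaring).** *Let $u\in\mathbb R^N$ with $\|u\|\le1$, and let $\Gamma\ge1$. For each $0\le\ell\le m$, suppose a vector $z_\ell$ with $\|z_\ell-u\|\le\Gamma2^{-\ell}$ is encoded with $a+2\ell$ ancillas. Then, with $O(1)$ calls to each, we can encode $H/(2m+2)$ with $a+2m+O(\log(n+m))$ ancillas, where $H$ is Hermitian and*
$$\|H-\operatorname{diag}(u)^2\|\le(6m+3)\,\Gamma2^{-m}.$$

### 2.3 From Accuracy to Derivatives

Both lower bounds use the fact that an accurate algorithm with few queries also reproduces derivatives of the network.

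**Lemma 5 (Mixed Derivatives).** *Let $g$ be holomorphic with $|g|\le B$ on $\{\theta\in\mathbb C^d:|\theta_i|<r\}$. Suppose $|g|\le\epsilon\le B$ at the real points of this set. Then $|\partial g|\le2\epsilon(2m^2/r)^d$, where $m=d+\lceil\log(B/\epsilon)\rceil$.*

## 3 Architectural Blocks

We give one block for the upper bounds and one family of networks for the main lower bound. The proofs are in Appendix B.

**Lemma 6 (Residual Block).** *Let $f$ be admissible and $u=W_ix_{i-1}/2$. Let $H_0=\operatorname{diag}(u)$. If $f$ is odd, we may instead take $H_0=\operatorname{diag}(u)^2$. Suppose $v$ and $H/\Lambda$ are encoded with $a\ge b$ ancillas, where $H$ is Hermitian, $\Lambda\ge2$, $\|v-x_{i-1}\|\le\delta$ and $\|H-H_0\|\le\delta$. Then a vector within $O(\delta)$ of $x_i$ can be encoded with $a+O(1)$ ancillas and $O(\Lambda^2\log^2(2+1/\delta))$ calls.*

**The Tree Network.** Let $2\le h\le\min(k,n-2)$. Take the complete binary tree with leaves at level $0$ and root at level $h$. It has $d=2^{h+1}-2$ edges. Vertices other than the root and the leaves are *inner*, and each of them meets three edges.

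Each vertex $v$ receives a label $j_v\in[N]$. The root has label $N-1$. The other vertices are assigned disjoint subsets of $[N/2]$ of size $M=N/2^{h+2}$. Each leaf has a fixed label in its subset. Each inner vertex draws its label uniformly and independently from its subset.

The input $x_0$ has entry $1/2$ at the root label, $\sqrt{3/2^{h+2}}$ at each leaf label, and zero elsewhere. Its oracle is fixed. For the edge $e$ from a child $u$ to its parent $v$, introduce an angle $\theta_e$ and the generator
$$G_e=|1\rangle\langle0|\otimes|j_v\rangle\langle j_u|-|0\rangle\langle1|\otimes|j_u\rangle\langle j_v| .$$
Set $U_i=(X\otimes I)\prod_e\exp(\theta_eG_e)$. Here $X$ is the Pauli matrix, and the product runs in a fixed order over the edges between levels $i-1$ and $i$. For $i>h$ the product is empty, so $W_i=0$.

Let $v$ be at level $i$, with children $u,u'$ and corresponding edges $e,e'$, the factor for $e$ standing on the left. Then
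$$(W_ix)_{j_v}=z_v:=2\sin\theta_e\,x_{j_u}+2\cos\theta_e\sin\theta_{e'}\,x_{j_{u'}} . \tag{2}$$
All other entries of $W_ix$ vanish. The rows have disjoint supports, so $\|W_i\|\le1$ for real angles with $|\theta_e|\le1/4$.

**Lemma 7 (The Output Depends on the Whole Tree).** *For every labeling,*
$$\partial p=\tfrac34\,\bigl(4f''(0)\bigr)^{2^h-1}\bigl(3/2^{h+2}\bigr)^{2^{h-1}} .$$
*For some constant $0<c\le1/4$, the function $p$ extends holomorphically to $|\theta_e|<c/d$, with $|p|\le4$ there.*

A set of edges *splits* an inner vertex if it contains one or two of that vertex's three edges. The next lemma is the classical pathwidth bound for trees (Parsons, 1976).

**Lemma 8 (Split Vertices).** *Every ordering of the edges has a prefix that splits at least $\lfloor h/2\rfloor$ inner vertices.*

Differentiating an algorithm produces *tree terms*, by which we mean expressions
$$F=\operatorname{Tr}\bigl[\Pi\;\mathcal E_d\mathcal M_d\cdots\mathcal E_1\mathcal M_1\mathcal E_0(|0\rangle\langle0|)\bigr]. \tag{3}$$
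Here the $\mathcal E_t$ are channels on $S$ qubits and $0\le\Pi\le I$. For some ordering $e_1,\dots,e_d$ of the edges, $\mathcal M_t$ multiplies its argument on the left or on the right by $|j_u\rangle\langle j_v|\otimes C_t$, where $\{u,v\}=e_t$ and $\|C_t\|\le1$. Nothing else in (3) depends on the labels.

**Lemma 9 (Tree Terms Need Memory).** *Every tree term satisfies $\mathbb E|F|\le2^SM^{-\lfloor h/2\rfloor/4}$.*

The reason is that three edges can only be split as one and two. On one side of the cut, the label of a split vertex occurs exactly once. It cannot be cancelled on that side, so it must cross the cut in memory.

## 4 Architectures

We begin with the main lower bound.

**Theorem 1 (Memory Grows with Depth).** *Let $f$ be admissible with $f''(0)\ne0$. There is a constant $C$, depending only on $f$, such that for every $2\le h\le k$, every $\epsilon$-sampler with $\epsilon\le\tau^{-C2^h}$ satisfies*
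$$S\ \ge\ \frac n4\Big\lfloor\frac h2\Big\rfloor-C\,2^h\log\tau .$$

*Proof.* Take $C\ge1$. If $n<h+2$, the right side is negative. Otherwise run the sampler on the tree network, and let $\tilde p(\theta)$ be its probability of outputting 1. The hypothesis gives $2^h\le\log(1/\epsilon)\le\tau$, so $d\le2\tau$.

Write the action of each query $Q$ as $\rho\mapsto Q\rho Q^{-1}$. This extends $\tilde p$ holomorphically to complex $\theta$. Put $r=c/(dT)$, with $c$ from Lemma 7. For $|\theta_e|<r$ we have $\|Q^{\pm1}\|\le e^{dr}$. Channels do not increase the trace norm, so $|\tilde p|\le e^{2Tdr}\le2$.

Apply Lemma 5 to $\tilde p-p$ with $B=6$. For every labeling it gives
$$|\partial\tilde p-\partial p|\le\epsilon\,\tau^{O(d)} .$$
By Lemma 7, $\partial p$ is independent of the labeling and $|\partial p|\ge\tau^{-O(d)}$. For $C$ large enough, it follows that $|\mathbb E\,\partial\tilde p|\ge|\partial p|/2$.

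Each query is a product of label-independent unitaries and factors $\exp(\pm\theta_eG_e\otimes\Pi')$, where $\Pi'$ is the control projector. Each $\theta_e$ occurs in at most $2T$ factors of $\tilde p$. Apply the product rule at $\theta=0$, where every undifferentiated exponential is the identity, and separate the two summands of each $G_e$. This writes $\partial\tilde p$ as a sum of at most $(4T)^d$ tree terms, with qubit permutations absorbed into the channels. Lemma 9 now gives
$$\tau^{-O(d)}\le(4T)^d\,2^S\,M^{-\lfloor h/2\rfloor/4}.$$
Take logarithms, and use $\log M=n-h-2$ and $h(h+2)=O(2^h)$. ∎

**Theorem 2 (Small Encoders).** *Let $f$ be admissible. There are $\epsilon$-encoders with the following qubit counts.*

- *(a) For every $f$: $\ S\le(k+1)n+b+O(k)$.*
- *(b) If $f$ is entire and $f''(0)=0$: $\ S\le2n+b+O_k(\log^2(n/\epsilon))$.*
- *(c) If $f$ is odd: $\ S\le n+b+2\log(1/\epsilon)+O\bigl(k\log(k\log(N/\epsilon))\bigr)$.*

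*For fixed $k$, each makes $\mathrm{polylog}(1/\epsilon)$ queries and uses $\mathrm{poly}(n,b,\log(1/\epsilon))$ other gates.*

*Proof.* (a) Given an encoded approximation $v$ of $x_{i-1}$, let $H$ be the Hermitian part of $\operatorname{diag}(W_iv/2)$. Lemma 1 encodes $H/2$ with $n+O(1)$ additional ancillas, and we apply Lemma 6. Each layer multiplies the error bound by a constant $C$, so we start from the bound $C^{-k}\epsilon$. Each layer multiplies the number of queries by $O((k+\log(1/\epsilon))^2)$.

(b) See Appendix C.

(c) Fix an integer $L\ge2$. We claim that for all $i\le k$ and $0\le m\le L$, a vector within $(CL)^i2^{-m}$ of $x_i$ can be encoded with
$$b+2m+Ci\log(n+L)$$
ancillas and $L^{O(i)}$ queries. For $i=0$, use $U_0$.

For the inductive step, multiply each approximation of $x_{i-1}$ by $W_i/2$. Apply Lemma 4 to these vectors with $\Gamma=(CL)^{i-1}$. Then apply Lemma 6 with $\Lambda=2m+2$ and $\delta=(6m+3)\Gamma2^{-m}$. The error bound grows by a factor $O(L)$, the ancillas by $O(\log(n+L))$, and the queries by a factor $\mathrm{poly}(L)$. This proves the claim for large $C$.

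Finally, choose $m=L=\log(1/\epsilon)+O(k\log(k\log(2/\epsilon)))$ so that $(CL)^k2^{-L}\le\epsilon$. In both (a) and (c), each operation adds polynomially many gates per call. ∎

The term $2\log(1/\epsilon)$ in part (c) cannot be reduced, as the next theorem shows. Its proof is in Appendix D.

**Theorem 3 (The Cost of Precision).** *Let $f$ be admissible and odd, with $f'''(0)\ne0$, and let $k\ge1$. Every $\epsilon$-encoder satisfies*
$$S\ \ge\ n+\min\{n,\,2\log(1/\epsilon)\}-O(\log\tau).$$

### 4.1 Key Results under Differing Activation Functions

Here $k$ is fixed, $b=O(1)$, and algorithms make $\mathrm{poly}(n)$ queries. Constants may depend on $k$ and on this polynomial.

**Regime 1: Curved at the Origin.** This covers GELU, SiLU, and the shifted function $\operatorname{erf}(4t/5+c)-\operatorname{erf}(c)$ for any $c\neq0$. For $k\ge2$, the hypothesis of Theorem 1 holds with $h=k$ and $\epsilon=n^{-c'}$ for a large constant $c'$. Sampling and encoding at this error then need between $\lfloor k/2\rfloor n/4-O(\log n)$ and $(k+1)n+O(1)$ qubits. **The number of registers is $\Theta(k)$.** Going below the bound is expensive: at $\epsilon=1/N$, Theorem 1 shows that a sampler with $(\lfloor k/2\rfloor-1)n/4$ qubits needs $N^{\Omega(2^{-k})}$ queries.

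**Regime 2: Entire and Uncurved at the Origin.** An example is $f(t)=(t+t^4)/3$. For $\log(1/\epsilon)=o(\sqrt n)$, Theorem 2b uses $(2+o(1))n$ qubits. Suppose also that $\log(1/\epsilon)=\omega(\log n)$, so that Theorem 1 applies to curved activations. Then **an entire admissible activation needs a number of registers bounded independently of depth if and only if $f''(0)=0$.**

**Regime 3: The erf Network.** Both $\operatorname{erf}(4t/5)$ and $\tanh(4t/5)$ are odd and have $f'''(0)\ne0$. For $\epsilon\ge N^{-1/2}$, Theorems 2c and 3 show that **the smallest encoder has $n+2\log(1/\epsilon)\pm O(\log n)$ qubits.** Depth affects only the last term.

## 5 Conclusion

The $O(2^k)$ registers used for coherent residual networks can always be reduced to $O(k)$. With black-box weights and an activation that is curved at the origin, this is optimal for fast and precise inference, and measurements change it by at most a constant factor. For erf, the leading qubit count is set by the dimension and the precision alone.

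## 6 Future Work

A factor of about 8 separates Theorems 1 and 2a. Theorem 1 uses black-box weights, so it does not settle the case of explicitly known convolution kernels. It also gives no bound that grows with depth when the number of queries may be a fixed power of $1/\epsilon$. For deep erf networks, the range $\epsilon<N^{-1/2}$ remains open.

# Technical Appendices

Appendices A and B prove the lemmas of Sections 2 and 3. Appendix C proves Theorem 2b, and Appendix D proves Theorem 3.

## A Quantum Matrix-Vector Arithmetic

**Proof of Lemma 1.** (a) The inverse circuit encodes $A^\dagger$. For a product, run both circuits on the same ancillas. Between them, flip a new ancilla unless the old ones are all zero. For $vv^\dagger$, include the main register in this test.

(b) Use a linear combination of unitaries, with one extra term encoding zero. An average over $[m]$ needs only one call controlled on the index, and the uniform superposition takes $O(\log m)$ controlled rotations.

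(c) Prepare $v$ in a second register and XOR the main register into it. On input $|j\rangle$, all ancillas are zero with amplitude $v_j$.

Part (d) is Theorem 56 of Gilyén et al. (2019), with exact rotation angles. Part (e) is singular value transformation of $v\langle0|$ by an approximate sign function (Rattew & Rebentrost, 2023, Lemma 18). ∎

**Proof of Lemma 2.** Choose $c\le1/4$ so that $g$ is holomorphic on the closed complex $3c$-neighbourhood of $J$. Let $J_t$ be the real $t$-neighbourhood of $J$.

By Bernstein's theorem, a real polynomial $Q$ of degree $m=O(\log(2/\delta))$ is within $\delta$ of $g$ on $J_{2c}$. By Chebyshev's growth bound, $|Q|\le B:=(C\Lambda)^{m+1}$ on $[-\Lambda,\Lambda]$.

The sign function has polynomial approximations of degree $O(\gamma^{-1}\log(1/\eta))$ that are bounded by 1 on $[-2,2]$ and have error $\eta$ there outside $(-\gamma,\gamma)$ (Gilyén et al., 2019, Lemma 25). Half the difference of two shifted and rescaled copies is a polynomial $R$ of degree $O(\Lambda\log(B/\delta))$. On $[-\Lambda,\Lambda]$ it satisfies $|R|\le1$, and it is within $\delta/B$ of 1 on $J_c$ and of 0 outside $J_{2c}$.

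Put $\kappa=2+2\max_{J_{2c}}|g|$ and apply Lemma 1d to $P(t)=Q(\Lambda t)R(\Lambda t)/\kappa$. The spectrum of $H$ lies in $J_c$, so $\|\kappa P(H/\Lambda)-g(H)\|\le2\delta$. Cauchy's formula on the contour at distance $2c$ from $J$, together with the resolvent identity, gives $\|g(H)-g(H_0)\|=O(\|H-H_0\|)$. ∎

**Proof of Lemma 3.** Take a prime $q\in(4^\ell n^2,\,2\cdot4^\ell n^2]$. For $j$ with bits $j_1,\dots,j_n$, set
$$\chi_s(j)=\exp\Big(\frac{2\pi\mathrm i}{q}\sum_{t=1}^nj_ts^t\Big).$$
For distinct indices, the two sums differ by a nonconstant polynomial in $s$ over $\mathbb F_q$ of degree at most $n<q$. Weil's bound says that its exponential sum has modulus at most $(n-1)\sqrt q$. Hence $|\mu^{(\ell)}_{ij}|\le n/\sqrt q\le2^{-\ell}$.

Iterated integer multiplication and division have logarithmic-depth Boolean circuits (Beame et al., 1986). So each bit of $s^t\bmod q$ has a formula of depth $D=O(\log(n+\ell))$. Recursively computing and uncomputing subformulas evaluates it with $O(D)$ work qubits and $O(4^D)$ gates. For each $t$ and each such bit, compute the bit, apply its phase controlled on $j_t$, and uncompute. ∎

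**Proof of Lemma 4.** Let $\mathcal D_\ell(Y)=\mathbb E_sZ_sYZ_s^\dagger$, using level $\ell$ of Lemma 3. This map multiplies $Y$ entrywise by $\mu^{(\ell)}$. Define
$$H=\mathcal D_0(z_mz_m^\dagger)+\sum_{\ell=1}^m(\mathcal D_\ell-\mathcal D_{\ell-1})(z_{m-\ell}z_{m-\ell}^\dagger).$$
This is a signed sum of $2m+1$ Hermitian matrices. Those with index $\ell$ are encoded with
$$a+2(m-\ell)+2\ell+O(\log(n+m))$$
ancillas, so Lemma 1b encodes $H/(2m+2)$ as claimed.

If every $z_\ell$ is replaced by $u$, the sum telescopes to $\mathcal D_m(uu^{\mathsf T})$. This is within $2^{-m}$ of $\operatorname{diag}(u)^2$ in Frobenius norm.

To bound the effect of the replacement, note that $\|z_\ell z_\ell^\dagger-uu^{\mathsf T}\|_F\le2\Gamma2^{-\ell}$. The entries of $\mu^{(0)}$ have modulus at most 1. Those of $\mu^{(\ell)}-\mu^{(\ell-1)}$ have modulus at most $3\cdot2^{-\ell}$, since the diagonals cancel. The replacement therefore changes $H$ by at most $(2+6m)\Gamma2^{-m}$. ∎

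**Proof of Lemma 5.** For uniform $\sigma\in\{\pm1\}^d$, let $\phi(t)=\mathbb E_\sigma[\sigma_1\cdots\sigma_d\,g(t\sigma)]$. The coefficient of $t^d$ in $\phi$ is $\partial g$. By Cauchy's estimates, the Taylor tail of $\phi$ beyond degree $m$ is at most $B2^{-m}\le\epsilon$ for $|t|\le r/2$. So the Taylor polynomial of degree $m$ is bounded by $2\epsilon$ on $[-r/2,r/2]$. By Markov's inequality, each differentiation increases its maximum on this interval by a factor of at most $2m^2/r$. Differentiate $d$ times. ∎

## B Architectural Blocks

**Proof of Lemma 6.** We may assume $\delta$ is below a small constant, since otherwise encoding $|0\rangle$ suffices.

If $H_0=\operatorname{diag}(u)$, write $f(2t)=tg(t)$ and take $J=[-1/2,1/2]$. If $H_0=\operatorname{diag}(u)^2$, write $f(2t)=tg(t^2)$ and take $J=[0,1/4]$. In both cases $g$ is analytic near $J$, and $f(W_ix_{i-1})=g(H_0)u$.

With $G$ from Lemma 2, encode $(v+\kappa GW_iv/2)/(1+\kappa)$. Its numerator is within $O(\delta)$ of $x_{i-1}+f(W_ix_{i-1})$, which has norm at least $1-\lambda$. Normalize with Lemma 1e. ∎

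**Proof of Lemma 7.** Write $x_v$ for $x_{j_v}$, and $x_*$ for the root entry. By (2), for any smooth $\phi$,
$$\partial_{\theta_e}\partial_{\theta_{e'}}\phi(z_v)\big|_{0}=4x_ux_{u'}\,\phi''(0). \tag{4}$$

Let $0\le i<h$, and let $x$ be a real unit vector supported on the root and levels at most $i$. Apply layers $i+1,\dots,h$ to $x$. Let $\Phi_i(x)$ be the mixed derivative of the resulting probability in all angles of these layers, at zero. We show by downward induction that
$$\Phi_i(x)=4\,\bigl(4f''(0)\bigr)^{2^{h-i}-2}\,K(x_*)\prod_{v\text{ at level }i}x_v, \tag{5}$$
where
$$K(t)=\frac{d^2}{dz^2}\,\frac{(t+f(z))^2}{1+2tf(z)+f(z)^2}\bigg|_{z=0}=2(1-t^2)\bigl[(1-4t^2)f'(0)^2+tf''(0)\bigr].$$

For $i=h-1$, the fraction in $K(x_*)$ is the output probability as a function of the root's pre-activation. So (5) follows from (4).

Now assume (5) for some $i\ge1$, and let $x$ be supported on the root and levels below $i$. Layer $i$ maps $x$ to
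$$\frac1\nu\Big(x+\sum_vf(z_v)|j_v\rangle\Big),\qquad\nu^2=1+\sum_vf(z_v)^2,$$
where $v$ runs over the $m=2^{h-i}$ vertices at level $i$. Up to the constant in (5), $\Phi_i$ of this vector is
$$K(x_*/\nu)\,\nu^{-m}\prod_vf(z_v).$$
By (4), we must differentiate this twice in every $z_v$ at zero and multiply by $\prod_v4x_ux_{u'}$.

Every nonconstant Taylor monomial of $K(x_*/\nu)\nu^{-m}$ is divisible by some $z_v^2$. After multiplication by $\prod_vf(z_v)$ it is divisible by $z_v^3$, so it contributes nothing. The derivative is therefore $K(x_*)f''(0)^m$, which proves (5) for $i-1$. The formula for $\partial p=\Phi_0(x_0)$ follows from $K(1/2)=\frac34f''(0)$.

For the holomorphic extension, replace each norm $\|y\|$ in (1) by $(\sum_jy_j^2)^{1/2}$. If all $|\theta_e|<r$ with $r$ small, then $\|W_i\|=O(r)$ by (2). For $x\in\mathbb C^N$ with $\sum_jx_j^2=1$ and $\|x\|\le2$, we get $\|f(W_ix)\|=O(r)$, and the quantity under the square root is $1+O(r)$. Each layer is thus holomorphic, preserves $\sum_jx_j^2=1$, and moves $x$ by $O(r)$. For $r=c/d$ with $c$ small, all $h$ iterates have norm at most 2, so $|p|\le4$. ∎

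**Proof of Lemma 8.** We show that for an inner vertex $v$ at level $\ell$, some prefix splits $\lceil\ell/2\rceil$ inner vertices in the subtree of $v$. For $\ell\le2$, stop after the first edge at $v$.

For $\ell\ge3$, apply the claim to three grandchildren of $v$. Number them so that their prefixes have lengths $t_1\le t_2\le t_3$. Let $v_1$ and $v_3$ be vertices of the first and third subtrees that are split by prefixes $t_1$ and $t_3$, respectively. Prefix $t_2$ contains an edge at $v_1$ and omits an edge at $v_3$.

The path from $v_1$ to $v_3$ consists of inner vertices in the subtree of $v$, and it avoids the second grandchild's subtree. Prefix $t_2$ must split one of its vertices, since otherwise all edges touching the path would lie on the same side of the cut. This adds one split vertex to those in the second subtree.

Apply the claim to a child of the root, using $\lceil(h-1)/2\rceil=\lfloor h/2\rfloor$. ∎

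**Proof of Lemma 9.** Call a scalar a *chain* if it is a product of fixed contractions, *ket factors* $|j\rangle\otimes I$ and *bra factors* $\langle j|\otimes I$, with each variable index in exactly one factor. We use the following fact.

> The squared modulus of a chain, summed over its bra indices with the ket indices fixed, is at most 1. The same holds with bras and kets exchanged.

To see this, apply $\sum_j\|(\langle j|\otimes I)\phi\|^2\le\|\phi\|^2$ to the bra factors from left to right. For kets, take the adjoint.

Cut (3) after the prefix $e_1,\dots,e_t$ given by Lemma 8. Let
$$L=\mathcal M_t\mathcal E_{t-1}\cdots\mathcal M_1\mathcal E_0(|0\rangle\langle0|),\qquad \mathcal R(Y)=\operatorname{Tr}[\Pi\,\mathcal E_d\mathcal M_d\cdots\mathcal M_{t+1}\mathcal E_t(Y)].$$
For $\alpha,\beta\in[2^S]$, put $L_{\alpha\beta}=\langle\alpha|L|\beta\rangle$ and $R_{\alpha\beta}=\mathcal R(|\alpha\rangle\langle\beta|)$. Then $F=\sum_{\alpha,\beta}L_{\alpha\beta}R_{\alpha\beta}$.

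By Stinespring dilation, a composition of channels and maps $\mathcal M_i$ has the form $Y\mapsto\operatorname{Tr}_{\rm env}(VYV'^\dagger)$. Here $V$ is the product of the dilating isometries and the left multipliers. Likewise $V'$ is the product of those isometries and the adjoints of the right multipliers. For the two sides of the cut, this gives
$$L_{\alpha\beta}=\langle0|V_1'^\dagger(|\beta\rangle\langle\alpha|\otimes I)V_1|0\rangle,\qquad R_{\alpha\beta}=\langle\beta|V_2'^\dagger(\Pi\otimes I)V_2|\alpha\rangle .$$

Let $A_1$ be the set of inner vertices with exactly one edge in the prefix. Let $A_2$ be the set with exactly one edge outside it. These sets partition the split vertices, so $|A_1|+|A_2|\ge\lfloor h/2\rfloor$.

Fix all labels outside $A_1$. Since $|j\rangle\langle j'|\otimes C=(|j\rangle\otimes I)\,C\,(\langle j'|\otimes I)$, the scalar $L_{\alpha\beta}$ is a chain in $\alpha$, $\beta$ and the labels of $A_1$. At least half of these labels are of the same kind, ket or bra, and one of $\alpha,\beta$ is also of that kind. The sum of $|L_{\alpha\beta}|^2$ over all indices of that kind is at most 1. The other one of $\alpha,\beta$ takes $2^S$ values. Hence
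$$\mathbb E\sum_{\alpha,\beta}|L_{\alpha\beta}|^2\le2^SM^{-|A_1|/2}.$$
The same argument gives $\mathbb E\sum_{\alpha,\beta}|R_{\alpha\beta}|^2\le2^SM^{-|A_2|/2}$. By Cauchy–Schwarz, $\mathbb E|F|\le2^SM^{-(|A_1|+|A_2|)/4}$. ∎

## C Two Registers at Every Depth

**Proof of Theorem 2b.** We move all non-linearity into scalar coefficients, which can be computed before the vector is prepared. Constants here depend on $f$ and $k$. Let $\delta=2^{-\ell}$ be within a factor 2 of a small constant times $\epsilon$. Take $Z_s$, $s\in[q]$, from Lemma 3, and put $w=\log(n/\delta)$.

A circuit *encodes a scalar* if that scalar is its all-zero to all-zero amplitude. Lemmas 1a, 1b and 2 apply to scalars as $1\times1$ matrices. An *expansion* of a vector $v$ is an identity
$$v=\alpha\,\mathbb E_{\omega\in\Omega}\,c_\omega\phi_\omega$$
with the following properties:

- $\alpha\geq1$ is a known constant, and $\Omega$ is a product of $O(1)$ sets, each $[3]$ or $[q]$;
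- controlled on $\omega$, the vector $\phi_\omega$ is encoded with $b+O(w)$ ancillas;
- controlled on $\omega$, the scalar $c_\omega$ is encoded on $2n+b+O(w^2)$ qubits.

An expansion gives an encoding of $v/\alpha$ on $2n+b+O(w^2)$ qubits in total. Run the circuit for $c_\omega$ and flag whether its workspace is zero. Then run the circuit for $\phi_\omega$ in the same workspace, and average over $\omega$.

The input $x_0$ has a trivial expansion. Suppose $v$ has an expansion and $\|v-x_{i-1}\|=O(\delta)$. We construct one for a vector within $O(\delta)$ of $x_i$.

*The activation.* Put $\psi_\omega=W_i\phi_\omega/2$ and $z=W_iv=2\alpha\,\mathbb E\,c_\omega\psi_\omega$. For small $\delta$ we have $\|z\|\le2$. Write $f(t)=f_1t+\sum_{r\ge3}f_rt^r$, and choose $R=O(\log(1/\delta))$ with $\sum_{r>R}|f_r|\le\delta$. Define
$$\zeta_j=\sum_{r=3}^Rf_r\,\overline{z_j}\,z_j^{\,r-2},\qquad\beta_s=\sum_j\overline{\chi_s(j)}\,\zeta_j .$$
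Every summand of $\zeta_j$ has degree at least two, so $\|\zeta\|_1\le\sum_r|f_r|2^{r-1}=O(1)$. This is where we use $f''(0)=0$.

By Lemma 3, $\mathbb E_s\beta_s\chi_s(j)=\sum_l\mu^{(\ell)}_{jl}\zeta_l$ is within $\delta\|\zeta\|_1$ of $\zeta_j$. The map $z_j\mapsto\zeta_jz_j$ is $O(1)$-Lipschitz for $|z_j|\le2$, and on real arguments it is the truncated series of $f(t)-f_1t$. Therefore
$$y=v+f_1z+\mathbb E_s\,\beta_sZ_sz$$
is within $O(\delta)$ of $x_{i-1}+f(W_ix_{i-1})$.

*The coefficients.* The $r$-th summand of $\beta_s$ is $f_r(2\alpha)^{r-1}$ times the average, over $\omega_1,\dots,\omega_{r-1}$, of
$$\overline{c_{\omega_1}}c_{\omega_2}\cdots c_{\omega_{r-1}}\cdot\Big[\psi_{\omega_1}^\dagger Z_s^\dagger\Big(\prod_{t=2}^{r-2}\operatorname{diag}(\psi_{\omega_t})\Big)\psi_{\omega_{r-1}}\Big].$$
By Lemma 1, the bracket is a scalar encoded on $2n+b+O(w+r)$ qubits. The $r$ scalar factors share one workspace, at the cost of $O(r)$ flags. The indices take $O(rw)=O(w^2)$ qubits.

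Since $f$ is entire, $B=1+\sum_{r\geq 3}|f_r|(2\alpha)^{r-1}$ is a finite constant. So $\beta_s/B$ is encoded on $2n+b+O(w^2)$ qubits. It follows that $y$ has an expansion over $[3]\times[q]\times\Omega$, with some constant $\alpha'\ge5$. Its vectors are $\phi_\omega$, $\psi_\omega$ and $Z_s\psi_\omega$. Its scalars are constant multiples of $c_\omega$, $c_\omega$ and $c_\omega\beta_s/B$.

*Normalization.* The encoding of $y/\alpha'$ gives one of the scalar $\|y\|^2/\alpha'^2$. Apply Lemma 2 with
$$H=H_0=\|y\|^2/9,\qquad\Lambda=\alpha'^2/9,\qquad J=[(1-\lambda)^2/36,\,1],\qquad g(t)=1/(3\sqrt t).$$
This encodes a scalar within $O(\delta)$ of $1/(\kappa\|y\|)$. Multiply every coefficient by it, and replace $\alpha'$ by $\kappa\alpha'$. The result is an expansion of a vector within $O(\delta)$ of $x_i$.

Each layer adds $O(w^2)$ qubits and multiplies the number of calls by $\mathrm{polylog}(1/\delta)$, with polynomially many gates per call. After $k$ layers, apply Lemma 1e once. ∎

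## D The Cost of Precision

**Proof of Theorem 3.** Let $D=2^{S-n}$. Take $W_1=I-|0\rangle\langle0|$ and $W_i=0$ for $i>1$, with fixed oracles. Let $u_0,\dots,u_3\in\mathbb R^N$ be orthogonal to $|0\rangle$ and have norm at most 1. With $G_u=|u\rangle\langle0|-|0\rangle\langle u|$, let the input oracle act on its register as
$$U_0=e^{\theta_1G_{u_1}}e^{\theta_2G_{u_2}}e^{\theta_3G_{u_3}} .$$

Let $v$ be the vector that the circuit encodes. As in the proofs of Lemma 7 and Theorem 1, both $u_0^{\mathsf T}x_k$ and $u_0^{\mathsf T}v$ are holomorphic and $O(1)$ for $|\theta_i|<c/T$, with $c$ a small constant. By Lemma 5, their mixed derivatives differ by at most $\epsilon\tau^{O(1)}$.

Call a function of $u_0,\dots,u_3$ a *pairing* if it has the form
$$B'(u_0,u_{\pi(1)})^{\mathsf T}\,B(u_{\pi(2)},u_{\pi(3)})$$
for a permutation $\pi$ of $\{1,2,3\}$. Here $B$ and $B'$ take values in $\mathbb C^D$, $\|B'\|\le1$, and $B(u,u')=(\langle u|\otimes I)\phi(u')$ with $\|\phi(u')\|\le1$. Products $\langle u_0,u_{\pi(1)}\rangle\langle u_{\pi(2)},u_{\pi(3)}\rangle$ are pairings.

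*The network's derivative.* Put $y=W_1x_0$. Modulo the squares of the angles,
$$y=\theta_1u_1+\theta_2u_2+\theta_3u_3-\theta_1\theta_2\theta_3\langle u_2,u_3\rangle u_1 .$$
The component of $x_k$ orthogonal to $|0\rangle$ is
$$\frac{y+f(y)}{\sqrt{1-\|y\|^2+\|y+f(y)\|^2}}=c_1y+c_2\|y\|^2y+\frac{f'''(0)}6\,y^3+O(\|y\|^5)$$
for constants $c_1,c_2$. Hence $\partial(u_0^{\mathsf T}x_k)$ equals $f'''(0)\Delta$ plus constant multiples of three pairings, where
$$\Delta=\sum_j(u_0)_j(u_1)_j(u_2)_j(u_3)_j .$$

*The circuit's derivative.* By the product rule, $\partial(u_0^{\mathsf T}v)$ is a sum of at most $T^3$ terms
$$\langle u_0,0|\,A_3G_{u_{\pi(1)}}A_2G_{u_{\pi(2)}}A_1G_{u_{\pi(3)}}\,|\alpha\rangle .$$
The generators act on the first factor of $\mathbb C^N\otimes\mathbb C^D$. The $A_t$ are contractions, $\|\alpha\|\le1$, and these do not depend on the $u_i$.

Let $E$ be the space of real $u\perp|0\rangle$ that satisfy, for every term,
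$$(\langle u|\otimes I)\alpha=0,\qquad(\langle0|\otimes I)A_1(|u\rangle\langle0|\otimes I)\alpha=0,\qquad\langle u,0|A_3(|0\rangle\otimes I)=0 .$$
Its codimension is at most $1+6DT^3$. If this exceeds $N/2$, then $\log D\ge n-O(\log\tau)$ and we are done. So assume $\dim E\ge N/2$.

For arguments in $E$, the three conditions each remove one summand of one generator. The term becomes
$$-\Big[\langle u_0,0|A_3(|u_{\pi(1)}\rangle\langle0|\otimes I)A_2(|0\rangle\otimes I)\Big]\Big[(\langle u_{\pi(2)}|\otimes I)A_1(|u_{\pi(3)}\rangle\langle0|\otimes I)\alpha\Big],$$
which is a pairing. Thus, on the unit ball of $E$, the form $\Delta$ is within $\eta=\epsilon\tau^{O(1)}$ of a linear combination of at most $R=T^3+3$ pairings with $O(1)$ coefficients.

If $\eta>1/32$, then $\log(1/\epsilon)=O(\log\tau)$ and the theorem follows from $S\ge n$. So assume $\eta\le1/32$.

*The rank bound.* Let $P$ be the orthogonal projector onto $E$, and put $\xi_i=P|i\rangle$. Any function of $u_0,\dots,u_3$ gives three $N\times N$ matrices. For entry $(i,j)$, set $u_0$ and one chosen argument to $\xi_i$, and set the other two to $\xi_j$. The three matrices have the same diagonal.

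For a pairing, choosing the argument $u_{\pi(1)}$ gives a matrix of rank at most $D$. The other two matrices have squared Frobenius norm at most
$$\sum_{i,j}\|B(\xi_i,\xi_j)\|^2\le N,$$
because $\sum_i\xi_i\xi_i^{\mathsf T}=P\le I$.

For $\Delta$, all three matrices equal $Q$, where $Q_{ij}=\sum_lP_{li}^2P_{lj}^2$. This matrix is nonnegative with row sums at most 1, so $\|Q\|_F^2\le N$. Since $\operatorname{Tr}P\ge N/2$, convexity gives $\operatorname{Tr}Q\ge\sum_iP_{ii}^4\ge N/16$.

In the linear combination that approximates $\Delta$, replace each pairing by its low-rank matrix, and call the result $Y$. Then $\operatorname{rank}Y\le RD$. Comparing diagonals gives
$$|\operatorname{Tr}Y|\ge N/16-\eta N\ge N/32.$$
Adding the three entrywise approximations of $Q$ and isolating $Y$ gives $\|Y\|_F=O(R\sqrt N+\eta N)$. Therefore
$$RD\ \ge\ \frac{|\operatorname{Tr}Y|^2}{\|Y\|_F^2}\ =\ \Omega\bigl(\min\{N/R^2,\ \eta^{-2}\}\bigr).$$
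Taking logarithms gives $S-n\ge\min\{n,2\log(1/\epsilon)\}-O(\log\tau)$. ∎
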